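\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\mfN}{\mathfrak{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\theta_{\mathtt{gen}}}
\newcommand{\dis}{\theta_{\mathtt{dis}}}

\title{Approximating Market Equilibrium Models with\\
Light Networks via a First-Passage Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

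\begin{document}
\maketitle

\begin{abstract}
Kratsios, Shi, Sun and Zhang support their Reinforced-GAN solver for market
equilibria with an approximation guarantee: after an initialization error $\eps$,
networks with $\tilde{\cO}(1/\eps)$ non-zero parameters track the equilibrium
within $3\sqrt\eps$, with probability $1-c\sqrt\eps$, up to a positive stopping
time. We give a short proof based on path continuity and Markov's inequality.
When the starting state is known, which includes the case reached by the original
proof, a constant network suffices. It gives error $2\sqrt\eps$, the constant
$c=1$, and an expected horizon at least of the original order. When the starting
state is random and the weights are fixed in advance, a step-function network
gives the same error. We show by example that in this second setting the
assumptions do not imply the parameter count with $c$ independent of $\eps$.
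\end{abstract}

\section{Introduction}

Equilibrium models explain returns and volatilities as the outcome of trading
among market participants. When trading is costly, they lead to coupled
forward-backward stochastic differential equations that can rarely be solved in
closed form; see~\cite{GMS,HMP}. This has prompted numerical methods based on deep
learning. Building on the deep BSDE solver~\cite{HJE} and on deep
hedging~\cite{BGTW}, Kratsios, Shi, Sun and Zhang~\cite{KSSZ} introduced the
Reinforced-GAN, in which a generator learns the agents' strategies and a
discriminator learns the price dynamics.

Their main theorem~\cite[Theorem~3.3]{KSSZ} states that small, or \emph{light},
networks follow the equilibrium pathwise on a short random time interval. Its
proof stops all processes when they leave a small cube. Inside the cube it applies
approximation rates for deep ReLU networks~\cite{LSYZ} and a theorem converting
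ReLU networks into sigmoidal ones~\cite{ZLZ}. It then propagates the error using
the Burkholder--Davis--Gundy inequality, a hypothesis on exit times, and a
stability theorem for initial conditions. We know of no other proof.

\paragraph{Contributions}
We stop instead at the first time the \emph{error} has grown by $\sqrt\eps$. This
time is positive because paths are continuous, and only the error at the starting
time remains to be bounded. If the starting state is known, we hold the control at
its starting value and apply Markov's inequality. That is the entire proof. It
uses none of the five tools above, needs only the first of the three assumptions
of~\cite{KSSZ}, and lowers the parameter count from $\tilde{\cO}(1/\eps)$ to
$\cO(1)$. One further step treats a random starting state with weights fixed in
advance.

Two complements, which the proof does not use, show that the simplification costs
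no strength. Our expected horizon is at least of the order obtained
in~\cite{KSSZ} (Proposition~\ref{prop:horizon}). For a general random starting
state, fixed weights and a uniform constant $c$, the parameter count is false
under the stated assumptions (Proposition~\ref{prop:counter}).

The idea of trading network size for a short random horizon is due
to~\cite{KSSZ}, where it is presented as a temporal version of the spatial
localization in~\cite{KSFL}. Guarantees on a fixed horizon, such as those
in~\cite{KPT,BCSW}, are of a different kind, and our argument does not recover
them. Our ingredients are classical. Holding a control constant over a short step
underlies the piecewise constant policies of~\cite{Krylov}. Representing boxes
with two hidden layers goes back at least to~\cite{BL,CLM}, and steep sigmoids
serve as thresholds in~\cite{Cybenko}. The counterexample adapts the standard
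method of deriving approximation lower bounds from VC dimension;
see~\cite{Yarotsky,Goebbels,AFGM}.

\paragraph{Organization of The Paper}
Section~\ref{s:model} recalls the market and writes it as a controlled system.
Section~\ref{s:main} states the guarantee, and Section~\ref{s:ablation} states the
two complements. Appendix~\ref{a:main} contains the complete proof of the
guarantee. The complements are proved in Appendix~\ref{a:ablation}.

\paragraph{Notation}
Let $B$ be a $d$-dimensional Brownian motion for a filtration $(\scrF_u)$
satisfying the usual conditions. We work on a period
$[t,t+\Delta T]\subseteq[0,T]$, and stopping times refer to $(\scrF_{t+u})_{u\ge0}$.
We write $\|\cdot\|$ for the Euclidean or Frobenius norm. A $\rho$-MLP is a
composition of affine maps with the activation $\rho$ applied coordinatewise
between them. Its parameters are its weights and biases.

\section{Market Equilibrium Models}\label{s:model}

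\subsection{The Economy}
In the model of~\cite{KSSZ}, agents $n\in\mfN=\{1,\dots,N\}$ trade risky assets
whose prices follow
\[
dS_u=(rS_u+\mu_u)\,du+\sigma_u\,dB_u
\]
and end at a given dividend. Agent $n$ has a forward state $X_n$, recording
position and wealth, and a control $a_n$, recording trading rate and consumption.
The agent's optimality condition involves an adjoint backward process $Y_n$ with
volatility $Z_n$. In equilibrium every agent acts optimally and the market clears.

The solver runs $S$ and $Y_n$ forward from initial guesses $S^\theta_t$ and
$y^\theta_{n,t}$, while the forward variables start from their true values. A
generator $F^{\gen}$ supplies $(a_n,Z_n)_{n\in\mfN}$, and a discriminator
$F^{\dis}$ supplies $(\mu,\sigma)$.

\subsection{The Controlled System}
Following~\cite[Appendix~B]{KSSZ}, collect $S$, the $X_n$, the $Y_n$ and the
exogenous factors in a state $E\in\RR^{d_E}$. Collect $\mu$, $\sigma$, the $a_n$
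and the $Z_n$ in a control $\alpha\in\RR^{d_\alpha}$. The dynamics take the form
\begin{equation}\label{eq:sde}
dE_u=\mu^E(u,E_u,\alpha_u,B_u)\,du+\sigma^E(u,E_u,\alpha_u,B_u)\,dB_u .
\end{equation}
The target is the solution $E^*$ under the optimal feedback
$\alpha^*_u=\alpha^*(u,E^*_u,B_u)$. We call
\[
\xi=(E^*_t,B_t)\in\RR^D,\qquad D=d_E+d,
\]
the \emph{starting state}. We say that it is \emph{known} if it is deterministic
or, more generally, if the parameters used on $[t,t+\Delta T]$ may be chosen as
functions of $\xi$. For the Brownian filtration of~\cite{KSSZ}, the starting state
at $t=0$ is always deterministic. Controls are measured in an arbitrary fixed norm
$|\cdot|$. For the market we take
\begin{equation}\label{eq:norm}
|\alpha|=\|\mu\|+\|\sigma\|+\sum_{n\in\mfN}\bigl(\|a_n\|+\|Z_n\|\bigr).
\end{equation}

\section{Theoretical Guarantees}\label{s:main}

\begin{theorem}[Main Approximation Guarantee]\label{thm:main}
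Let Assumption~\ref{ass} in Appendix~\ref{a:main} hold. Let $0<\eps\le1$ and
suppose that
$\EE\bigl[\|S_t-S_t^\theta\|+\sum_{n\in\mfN}\|Y_{n,t}-y^\theta_{n,t}\|\bigr]<\eps$.
Then there are a constant $c>0$, a stopping time with $0<\tau\le\Delta T$ a.s.,
and $\tanh$-MLPs $F^{\gen}$ and $F^{\dis}$ such that
\[
\PP\biggl(\sup_{t\le u\le t+\tau}\Bigl[\|\mu_u-\mu_u^{\dis}\|
+\|\sigma_u-\sigma_u^{\dis}\|
+\sum_{n\in\mfN}\|a_{n,u}-a_{n,u}^{\gen}\|\Bigr]\le2\sqrt\eps\biggr)
\ge1-c\sqrt\eps .
\]
The constant and the size of the networks are as follows.
\begin{enumerate}
\item[(i)] \textbf{Known starting state.} One can take $c=1$ and at most
$d_\alpha$ non-zero parameters, for every $\eps$.
\item[(ii)] \textbf{Arbitrary starting state, deterministic weights.} Let $U$ be a
closed ball of radius $R\ge0$ with $\PP(\xi\notin U)\le\sqrt\eps$. Let $L\ge1$ be
a Lipschitz constant of $\alpha^*(t,\cdot)$ on the concentric ball of radius
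$R+1$. One can take $c=4L+2$ and $\cO\bigl((1+LR/\sqrt\eps)^D\bigr)$ non-zero
parameters, where the implied constant depends only on $D$ and $d_\alpha$.
\end{enumerate}
\end{theorem}

A ball $U$ and a constant $L$ as in (ii) always exist. If $\xi$ is bounded or
$\alpha^*(t,\cdot)$ is globally Lipschitz, then $L$ and $c$ can be taken
independent of $\eps$. The count in (ii) is then $\cO(1/\eps)$ whenever
$R=\cO(\eps^{1/2-1/D})$. Theorem~\ref{thm:general} gives the general version,
which also bounds the error in the state, allows every sigmoidal activation, and
meets any prescribed upper bound on the horizon.

\paragraph{Relation to the Original Statement}
In~\cite[Theorem~3.3]{KSSZ} the constant $c$ is quantified after $\eps$. Read
literally, this permits $c=\eps^{-1/2}$, for which any network will do. We make no
use of that choice.

The original statement also places no explicit restriction on the starting state,
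but its proof does~\cite[Appendix~B.3]{KSSZ}. Step~1 there works at $t=0$ and
requires $\|E^*_0\|<M$, so that the exit time from the cube of radius $M$ is
positive. Step~5 requires $M^{q/2}=\cO(\delta)$, where $q$ is the exit-time
exponent in~\eqref{eq:exit}, and $\delta$ is later set to $\sqrt\eps$. Thus that
proof needs
\begin{equation}\label{eq:original}
\|E_0^*\|<M,\qquad M^q=\cO(\eps).
\end{equation}
For a fixed problem and $\eps\to0$ this forces $E_0^*=0$. Part~(i) covers this
case with deterministic networks, and likewise every other deterministic starting
state. If $E^*_0$ is allowed to vary with $\eps$ subject to~\eqref{eq:original},
then part~(ii) gives $\cO(1)$ parameters (Remark~\ref{rem:local}).

\section{Ablation Study}\label{s:ablation}

\subsection{The Length of the Horizon}
The original theorem asks only that $\tau$ be positive and not too large. One may
still wonder whether our proof is short because our $\tau$ is much smaller.
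By~\eqref{eq:original} and~\eqref{eq:exit}, the stopping time constructed
in~\cite{KSSZ} has mean $\cO(\eps)$. Ours attains this order, subject to the
prescribed upper bound $h$. In Theorem~\ref{thm:main}, $h=\Delta T$.

\begin{proposition}[No Loss of Horizon]\label{prop:horizon}
The stopping time constructed for part~(i) satisfies
$\EE[\tau]\ge\kappa\min\{h,\eps\}$, where $\kappa>0$ does not depend on $\eps$, on
$h$, or on the initialization.
\end{proposition}

\subsection{The Starting State}
Part~(ii) does not give $\tilde{\cO}(1/\eps)$ parameters for every random starting
state. No proof from the assumptions of~\cite{KSSZ} alone can do so.

\begin{proposition}[Fixed Weights Need Not Be Light]\label{prop:counter}
Fix an integer $s\ge1$ and $t\in(0,T)$. There is a control problem of the
form~\eqref{eq:sde} that satisfies all three assumptions of~\cite{KSSZ} and has the
following properties. Its optimal feedback is smooth, with bounded derivatives up
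to order $s$. There is a sequence $\eps_j\to0$ such that
\[
\PP\bigl(|\alpha_t^*-F(t,E_t^*,B_t)|>3\sqrt{\eps_j}\bigr)\ge j\sqrt{\eps_j}
\]
for every deterministic $\tanh$-MLP $F$ with at most $\eps_j^{-2}$ non-zero
parameters.
\end{proposition}

The failure occurs at time $t$ itself and with exact initialization, so shortening
the horizon does not help. The example is an abstract controlled system, which is
the setting in which the assumptions and the proof of~\cite{KSSZ} are formulated.
We do not claim that it arises from a particular market.

\section{Conclusion}
The small-time guarantee for Reinforced-GANs reduces, by path continuity, to an
estimate at a single instant. For a known starting state that estimate is Markov's
inequality, and a constant network does as well as the deep networks of the
original proof, on a horizon of at least the same order. For a random starting
state, the networks must approximate the optimal feedback under the law of that
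state, and stopping early does not reduce this cost.

\appendix

\section{Convergence Analysis}\label{a:main}

\subsection{Setting and General Statement}

\paragraph{Activation Function}
We call $\rho:\RR\to\RR$ \emph{sigmoidal} if it is Lipschitz and has finite,
distinct limits $\rho_\pm$ at $\pm\infty$. This includes $\tanh$ and every
activation allowed in~\cite{KSSZ}. The condition on the second derivative imposed
there is not needed.

\paragraph{Assumptions}
We use the following regularity only.

\begin{assumption}\label{ass}
The coefficients $\mu^E$ and $\sigma^E$ are Lipschitz. The target $E^*$ is a strong
solution of~\eqref{eq:sde} under a locally Lipschitz feedback $\alpha^*$.
\end{assumption}

The first sentence is contained in Assumption~1 of~\cite{KSSZ}, which also requires
the coefficients to be $C^s$. The second describes the object to be approximated.
In~\cite[Appendix~B.2]{KSSZ} the optimal control is taken to exist as a $C^s$
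feedback, and the proof there uses its Lipschitz constant on compact sets. We do
not use the other two assumptions of~\cite{KSSZ}. They say that $E$ is recurrent
and that, for every admissible control and all small $M$, the exit time $\tau^E_M$
of $E$ from $[-M,M]^{d_E}$ satisfies
\begin{equation}\label{eq:exit}
c_-M^q\le\EE[\tau_M^E]\le c_+M^q
\end{equation}
with positive constants $q$ and $c_\pm$.

\paragraph{Setup of Neural Networks}
Given a $\rho$-MLP $\hat\alpha$ and an $\scrF_t$-measurable initial value
$\hat E_t$, let $\hat E$ solve~\eqref{eq:sde} with the control
$\hat\alpha_u=\hat\alpha(u,\hat E_u,B_u)$. This equation has Lipschitz
coefficients, so it has a unique continuous strong solution. The trainable
parameters of this controlled neural SDE are those of $\hat\alpha$.

\paragraph{Convergence Analysis}
The following lemma is needed only for part~(ii).

\begin{lemma}[Step Functions]\label{lem:step}
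Let $\rho$ be sigmoidal and let $G=\sum_{j=1}^Kv_j\one_{Q_j}$, where
$v_j\in\RR^{d_\alpha}$ and each $Q_j\subset\RR^D$ is a box of the form
$\prod_i[a_i,b_i)$. Then $G$ is a pointwise limit of $\rho$-MLPs with two hidden
layers and at most $(6D+1+d_\alpha)K+d_\alpha$ non-zero parameters.
\end{lemma}

\begin{theorem}[Main Approximation Guarantee, General Version]\label{thm:general}
Let Assumption~\ref{ass} hold and let $\rho$ be sigmoidal. Let $0<h\le\Delta T$ and
$0<\eps\le1$, and suppose that $\EE\|E_t^*-\hat E_t\|<\eps$. Then there are a
$\rho$-MLP $\hat\alpha$ and a stopping time with $0<\tau\le h$ a.s.\ such that
\begin{equation}\label{eq:goal}
\PP\Bigl(\sup_{t\le u\le t+\tau}\bigl[\|E_u^*-\hat E_u\|
+|\alpha_u^*-\hat\alpha_u|\bigr]\le2\sqrt\eps\Bigr)\ge1-c\sqrt\eps .
\end{equation}
The constant $c$ and the number of parameters are as in parts (i) and (ii) of
Theorem~\ref{thm:main}.
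\end{theorem}

The general version in~\cite[Appendix~B.2]{KSSZ} has $t=0$ and $\Delta T=T$, and
asks for upper bounds on $\EE[\tau]$ in terms of $\eps$ and a given $M>0$. All of
them follow on taking $h=\min\{T,\,M^q,\,\eps^{q(1-s/(2(1+D)))}\}$.

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\psi=(\rho-\rho_-)/(\rho_+-\rho_-)$ and $H_\lambda(y)=\psi(\lambda^2y+\lambda)$.
As $\lambda\to\infty$, we have $H_\lambda(y)\to\one_{\{y\ge0\}}$ for every real $y$.
Hence, for $Q=\prod_i[a_i,b_i)$ and every $x\in\RR^D$,
\[
\psi\Bigl(\lambda\Bigl[\tfrac12-D+\sum_{i=1}^D
\bigl(H_\lambda(x_i-a_i)-H_\lambda(x_i-b_i)\bigr)\Bigr]\Bigr)\longrightarrow\one_Q(x),
\]
since the square bracket tends to $\frac12$ if $x\in Q$ and to at most $-\frac12$
otherwise. Multiply by $v_j$ and sum over the boxes. The affine map taking $\rho$
to $\psi$ is absorbed into the next layer. Each box uses $4D$ parameters in the
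first layer, $2D+1$ in the second and $d_\alpha$ in the output layer, and there are
$d_\alpha$ output biases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\eta=\sqrt\eps$.

\medskip\noindent\textit{Step 1 - First Passage.}
For any choice of network, the process
\[
\err_u=\|E^*_{t+u}-\hat E_{t+u}\|+|\alpha^*_{t+u}-\hat\alpha_{t+u}|,
\qquad 0\le u\le h,
\]
is continuous and adapted. Therefore, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:tau}
\tau=h\wedge\inf\{u\in[0,h]:\err_u\ge\err_0+\eta\}
\end{equation}
is a stopping time, $\tau>0$ a.s., and $\sup_{u\le\tau}\err_u\le\err_0+\eta$. To
prove~\eqref{eq:goal} it thus suffices to find a network with
$\PP(\err_0>\eta)\le c\eta$.

\medskip\noindent\textit{Step 2 - Known Starting State.}
Let $\hat\alpha$ be the constant $\alpha^*(t,\xi)$. This is an MLP whose only
non-zero parameters are among its $d_\alpha$ output biases. Then
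$\err_0=\|E_t^*-\hat E_t\|$, and Markov's inequality gives
$\PP(\err_0>\eta)\le\eps/\eta=\eta$. This proves (i).

\medskip\noindent\textit{Step 3 - Arbitrary Starting State.}
Put $g=\alpha^*(t,\cdot)$, $\hat\xi=(\hat E_t,B_t)$ and $\ell=\eta/(4L)\le\frac14$.
Tile $\RR^D$ by half-open cubes of diameter $\ell$, and let $Q_1,\dots,Q_K$ be those
within distance $\ell$ of $U$. They lie in the concentric ball of radius
$R+2\ell\le R+1$. Comparing volumes gives $K=\cO((1+R/\ell)^D)$. Pick $x_j\in Q_j$
and set $G=\sum_jg(x_j)\one_{Q_j}$. Pointwise convergence implies convergence in
probability, so Lemma~\ref{lem:step} provides a time-independent network
$\hat\alpha$ of the asserted size with
$\PP(|\hat\alpha(\hat\xi)-G(\hat\xi)|>\eta/4)\le\eta$. Markov's inequality gives
$\PP(\|\xi-\hat\xi\|>\ell)\le4L\eta$. Hence, outside an event of probability at most
$(4L+2)\eta$,
\[
\xi\in U,\qquad\|\xi-\hat\xi\|\le\ell,\qquad
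|\hat\alpha(\hat\xi)-G(\hat\xi)|\le\eta/4 .
\]
In that case $\hat\xi$ lies in some $Q_j$, so $G(\hat\xi)=g(x_j)$ and
$\|\xi-x_j\|\le2\ell$. Therefore $\err_0\le\ell+2L\ell+\eta/4\le\eta$. This
proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The forward variables start from their true values, so
\[
\|E_t^*-\hat E_t\|\le\|S_t-S_t^\theta\|+\sum_{n\in\mfN}\|Y_{n,t}-y_{n,t}^\theta\| .
\]
Apply Theorem~\ref{thm:general} with $\rho=\tanh$, $h=\Delta T$ and the
norm~\eqref{eq:norm}. Obtain $F^{\gen}$ and $F^{\dis}$ from $\hat\alpha$ by keeping
the outputs $(a_n,Z_n)_{n\in\mfN}$ and $(\mu,\sigma)$, respectively.
\end{proof}

\section{Proofs for the Ablation Study}\label{a:ablation}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
Choose $R_0$ with $\PP(\|\xi\|>R_0)\le\frac14$. By Markov's inequality, the event
\[
A=\{\|\xi\|\le R_0,\ \|E_t^*-\hat E_t\|\le4\}\in\scrF_t
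\]
has probability at least $\frac12$. Consider the It\^o process
$V_u=(u,E^*_{t+u},\hat E_{t+u},B_{t+u})$. On $A$, and as long as $\|V_u-V_0\|\le1$,
both $V_u$ and the two controls stay in fixed compact sets. By
Assumption~\ref{ass} there is thus a constant $C\ge1$, independent of $\eps$, $h$
and $\hat E_t$, such that during this time the drift and diffusion coefficients of
$V$ have norm at most $C$ and
\[
\err_u-\err_0\le\|E^*_{t+u}-E_t^*\|+\|\hat E_{t+u}-\hat E_t\|
+|\alpha^*_{t+u}-\alpha^*_t|\le C\|V_u-V_0\| .
\]
Let $\vartheta$ be the first time at which $\|V_u-V_0\|=\sqrt\eps/C$, and let
$v=\min\{h,\eps/(16C^4)\}$. It\^o's isometry gives
\[
\frac{\eps}{C^2}\,\PP(A\cap\{\vartheta\le v\})
\le\EE\bigl[\one_A\|V_{\vartheta\wedge v}-V_0\|^2\bigr]
\le2C^2(v^2+v)\le\frac{\eps}{4C^2}.
\]
So $A\cap\{\vartheta>v\}$ has probability at least $\frac14$. On this event
$\tau\ge v$ by~\eqref{eq:tau}, and hence $\EE[\tau]\ge v/4$.
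\end{proof}

\begin{remark}\label{rem:local}
Suppose that $E_0^*$ varies with $\eps$ subject to~\eqref{eq:original}, while the
coefficients, the feedback and the constants in~\eqref{eq:exit} stay fixed. For
small $M$, the second-moment estimate above shows that $E^*$ takes a mean time at
least a constant multiple of $M^2$ to move a distance $M$. It must move that far to
leave $[-2M,2M]^{d_E}$. By~\eqref{eq:exit}, $M^2=\cO(M^q)=\cO(\eps)$. Part~(ii) with
$R=M$ therefore gives a uniform $c$ and $\cO(1)$ deterministic parameters.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $d_E=d=17s$ and $d_\alpha=1$, with $|\cdot|$ the absolute value. For an integer
$k\ge2$, let $\mathcal N_k$ be the set of $\tanh$-MLPs $\RR^{1+2d}\to\RR$ with at
most $W=k^{4s}$ non-zero parameters. We use three published results.
\begin{itemize}
\item For a fixed feed-forward graph with $w$ parameters, $\nu$ nodes and logistic
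activations, the sets $\{F>0\}$ form a class of VC dimension
$\cO((w\nu)^2)$~\cite{KM}. The same holds for $\tanh$, since
$\tanh y=2/(1+e^{-2y})-1$.
\item A class of VC dimension $v$ cuts out at most $(p+1)^v$ subsets of any $p$
points~\cite{Sauer}.
\item A uniformly random vector in $\{\pm1\}^p$ agrees with a given one in at least
$3p/4$ places with probability at most $e^{-p/8}$~\cite{Hoeffding}.
\end{itemize}

\noindent\textit{Step 1 - Counting Sign Patterns.}
From a network in $\mathcal N_k$, delete the edges of weight zero and then the hidden
neurons with no path to the output. At most $W$ edges and $W$ hidden neurons remain,
and there are $e^{\cO(W\log W)}$ such graphs. By the first two results, the sets
$\{F>0\}$ with $F\in\mathcal N_k$ cut out at most
\[
\exp\bigl(\cO(W^4\log k)\bigr)=\exp\bigl(\cO(k^{16s}\log k)\bigr)=\exp\bigl(o(k^d)\bigr)
\]
subsets of any $k^d$ points.

\medskip\noindent\textit{Step 2 - A Hard Function on One Cube.}
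Fix $y\in\RR^d$ and a smooth function $\phi$, compactly supported in $(0,1)^d$, with
$\phi=1$ on $[\frac14,\frac34]^d$. For signs $\chi_i\in\{\pm1\}$ indexed by
$i\in\{0,\dots,k-1\}^d$, put
\[
g_\chi(x)=4k^{-s}\sum_i\chi_i\,\phi\bigl(k(x-y)-i\bigr).
\]
Its derivatives up to order $s$ are bounded independently of $k$, $y$ and $\chi$.
For $(z,b)\in\mathcal Z=[\frac14,\frac34]^d\times[0,1]^d$ let $x_i=y+(i+z)/k$, so
that $g_\chi(x_i)=4k^{-s}\chi_i$.

Call $(z,b)$ \emph{easy} for $\chi$ if some $F\in\mathcal N_k$ satisfies
$\chi_iF(t,x_i,b)>0$ for at least $3k^d/4$ indices $i$. The easy pairs form a
relatively open subset of $\mathcal Z$. For uniformly random $\chi$, Step~1 and the
third result show that a given pair is easy with probability at most
$\exp(o(k^d)-k^d/8)$. This is at most $\frac12$ for large $k$. By Fubini's theorem we
can then fix $\chi$ so that the pairs that are not easy have measure at least
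$2^{-d-1}$.

For each such pair and each $F\in\mathcal N_k$, at least $k^d/4$ indices satisfy
$|F(t,x_i,b)-g_\chi(x_i)|\ge4k^{-s}$. The maps $z\mapsto x_i$ have Jacobian $k^{-d}$
and disjoint images. Hence every $F\in\mathcal N_k$ satisfies
\begin{equation}\label{eq:bad}
\operatorname{Leb}\bigl\{(x,b)\in(y+[0,1]^d)\times[0,1]^d:
|F(t,x,b)-g_\chi(x)|>3k^{-s}\bigr\}\ge2^{-d-3}.
\end{equation}

\noindent\textit{Step 3 - The Control Problem.}
Let $dE_u=-E_u\,du+dB_u$ and $E_0=0$, whatever the control. The coefficients are
smooth and Lipschitz, and this Ornstein--Uhlenbeck process is recurrent. On
$[-M,M]^d$ with $M\le\frac12$, the drift $d-2\|E\|^2$ of $\|E\|^2$ lies in $[d/2,d]$.
On the boundary of this cube, $M^2\le\|E\|^2\le dM^2$. Optional stopping gives
$M^2/d\le\EE[\tau_M^E]\le2M^2$, which is~\eqref{eq:exit} with $q=2$.

The vector $(E_t,B_t)$ is a non-degenerate Gaussian, because $u\mapsto e^{u-t}$ and
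$u\mapsto1$ are linearly independent on $[0,t]$. For $j\ge1$ let
$y_j=(j,0,\dots,0)$, and let $p_j>0$ be the minimum of its density on
$(y_j+[0,1]^d)\times[0,1]^d$. Choose $k_j\to\infty$ so large that Step~2 applies and
$2^{-d-3}p_j\ge jk_j^{-s}$. Let $g_j$ be the function from Step~2 for $y=y_j$ and
$k=k_j$.

The $g_j$ are supported in disjoint open unit cubes, so $g=\sum_jg_j$ is smooth with
bounded derivatives up to order $s$. The loss $\EE\int_0^T(\alpha_u-g(E_u))^2\,du$ is
minimized by the feedback $\alpha^*(u,e,b)=g(e)$. Set $\eps_j=k_j^{-2s}$, so that
$\mathcal N_{k_j}$ consists of the networks with at most $\eps_j^{-2}$ non-zero
parameters. By~\eqref{eq:bad}, each of them errs by more than $3\sqrt{\eps_j}$ with
probability at least $2^{-d-3}p_j\ge j\sqrt{\eps_j}$.
\end{proof}

\end{document}
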